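# Geometry without density: what lazily trained diffusion models generate from structured data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model trained in the lazy regime on $n\asymp d$ well-concentrated samples generates a Gaussian. Low-dimensional structure removes the analogous barrier in supervised learning and has been proposed as a way around this one. We show that the model then learns the equations that the data satisfy, but not their density. At training times of order $d$, for any bounded and nearly centered training set, the sampler remains Gaussian far past the noise level at which the exact sampler decides its large-scale features. For data with a low-dimensional latent part, we identify the generated latent law: it is a Gaussian pushed through an explicit deterministic flow that fixes every point of the support. Latent laws with a density are therefore replaced by Gaussians, and minority classes are suppressed. Longer training helps slowly. For data with a density on a subspace and training time $d^\theta$ with $k<\theta<k+1$, the limiting sampler is determined by $2k$ moments and never reproduces the target, even for one-dimensional data and infinitely many samples.

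## 1 Introduction

A diffusion model is trained one noise level at a time, but it is judged by the law of its samples. Let $\pi$ be the empirical measure of a training set in $\mathbb R^d$, and put $\rho_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. At noise level $t$, a denoiser $\hat f_t$ is fitted to the objective
$$\tfrac12\,\mathbb E_{x\sim\pi,\ z\sim N(0,I_d)}\|f(\rho_tx+\sigma_tz)+z\|^2.\tag{1}$$
Samples are produced by running
$$d\hat x_t=-\big(\hat x_t+2\hat f_t(\hat x_t)/\sigma_t\big)\,dt+\sqrt2\,d\bar B_t,\qquad \hat x_T\sim N(0,I_d),\tag{2}$$
backward from $T$ to a time $t_0>0$. We work in the lazy regime: $\hat f_t$ is the gradient flow of (1), run from zero for a training time $\mathsf t$, with coordinates in the reproducing kernel Hilbert space (RKHS) of $h(\langle x,x'\rangle/d)$.

Latourelle-Vigeant, Chewi, Pooladian, Sous and Misiakiewicz [LCP+26] proved that the output of (2) is asymptotically Gaussian when $n\asymp d$ samples are drawn from a law satisfying a log-Sobolev inequality. That hypothesis forces a bounded covariance. It excludes macroscopically separated classes, low-dimensional latent variables and power-law spectra. The authors name low-dimensional data as a possible escape from their *Gaussian barrier* and leave its analysis open. They also ask for a hierarchy of non-Gaussian corrections, and for the relation between the denoising loss and the quality of the samples. This paper computes the generated law for structured data and bears on all three questions.

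### 1.1 What supervised learning suggests

On isotropic inputs, an inner-product kernel needs about $d^k$ samples to learn a polynomial of degree $k$ [GMMM21]. Latent structure lowers this cost [GMMM20]. If $x=\sqrt d\,(\xi,0)$ with $\xi\in\mathbb R^r$, the kernel equals $h(\langle\xi,\xi'\rangle)$, and $d$ disappears from the regression problem. One would expect a lazy diffusion model to learn the law of $\xi$ just as easily.

It does not, because of a mismatch between two noise levels. The exact sampler decides $\xi$ when $\rho_t\asymp d^{-1/2}$. There the noisy data have bounded covariance, and the kernel gains nothing from their structure. When $\rho_t\asymp1$, the kernel can fit nonlinear functions of $\xi$. But $\xi$ is then observed almost without noise, and a good denoiser leaves every point of the support in place. Mass that was put in the wrong part of the support stays there.

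### 1.2 Summary of main results

**A Gaussian phase for arbitrary data.** For $\mathsf t\asymp d$, the sampler follows an explicit Gaussian process as long as $\rho_t=o(1)$ (Theorem 1). This requires no concentration, no spectral assumption and no relation between $n$ and $d$.

**The generated law.** Suppose that the data consist of a latent part with law $\nu$ and an arbitrary bulk with covariance $o(\sqrt d)$. The generated latent is $\Phi(G)$, where $G$ is Gaussian and $\Phi$ is the flow of a vector field that vanishes on the support of $\nu$ (Theorem 2). If the support satisfies no equation, $\Phi$ is the identity and the generated latent is Gaussian.

**Suppression of minority classes.** For two classes and large $\mathsf t/d$, a class holding $40\%$ of the data is generated at most $11.1\%$ of the time. A class holding $10\%$ is generated at most $0.14\%$ of the time (Corollary 2).

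**A hierarchy in training time.** For data with a density on a subspace and $\mathsf t=d^\theta$ with $k<\theta<k+1$, the sampler converges to a finite-dimensional diffusion with a degree-$k$ drift (Theorem 3). Any polynomial number of samples suffices to reach every level of this hierarchy, but no level equals the target. Low-dimensional structure removes the barrier in sample size and leaves one in training time.

### 1.3 Related work

The closest work is [LCP+26], whose model and pathwise viewpoint we adopt. It proves convergence in relative entropy, with an explicit covariance, over a bounded horizon $T$. Our conclusions are in the weaker sense of couplings. They cover data for which the kernel does not linearize and the output can be far from Gaussian. Urfin et al. [UBBM26] study kernel spectra and score errors at polynomial sample sizes. Wang and Vastola [WV24] observed that trained scores are close to Gaussian scores at high noise.

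The noise level $\rho_t\asymp d^{-1/2}$ is the speciation time of [BBBM24]. Its role in setting mixture weights is studied in [ABMV25, KUBG26], and class imbalance in random feature training is studied in [NMV+26]. Li et al. [LSHH25] show that the exact score encodes the support at a larger scale than the density, and construct inaccurate scores that produce arbitrary densities. We determine which density a given training algorithm produces.

For subspace data of unit variance, Wang [Wan26] shows that frozen dictionaries need order $d^k$ features to fit the degree-$k$ part of the score at a fixed noise level. The high-noise half of our Proposition 3 is a gradient flow analogue. The new point is that lower noise levels, where the kernel escapes this restriction, repair nothing. Levine and Weiss [LW26] noted that a degree-$k$ denoiser sees only $2k$ moments. We describe such denoisers through stochastic localization [Eld13, Mon23].

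The proofs adapt three classical tools: Fourier bounds for operator Lipschitz functions [AP16], variational convergence of quadratic forms [Mos94], and polynomial extrapolation of analytic functions [DT19]. We prove the versions that we use.

### 1.4 Notation and organization

Limits are taken as $d\to\infty$, and inequalities hold for large $d$. Constants $C,c>0$ do not depend on $d$ or $t$. We often drop the subscript $t$. A dot denotes differentiation in the reversed time $s=T-t$.

Section 2 gives the setting, Section 3 describes the learned denoisers, and Section 4 describes the samples. The proofs are in Appendices A–D.

## 2 Kernel denoising score matching

### 2.1 Standing assumptions

**Assumption 1 (Kernel).** $h(s)=\sum_{j\ge0}\alpha_js^j$ with $\alpha_1=1$ and $0\le\alpha_j\le A^{j+1}/j!$ for a constant $A$.

**Assumption 2 (Scale and centering).** $\|x\|\le R\sqrt d$ for $\pi$-almost every $x$, and $\|\mathbb E_\pi x\|=o(\sqrt d/\log d)$.

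The measure $\pi$ depends on $d$ and is deterministic. It may be a population law or the empirical measure of a realized training set. We fix $t_0>0$ and take $T=\kappa\log d$ with $\kappa>1/2$. Then $\rho_T\|x\|\to0$, so the initialization in (2) is accurate.

### 2.2 Operators and gradient flow

Set
$$\varepsilon=d^{-1/2},\quad \tau=\mathsf t/d,\quad y=\varepsilon x,\quad \mu=\mathbb Ey,\quad \Sigma=\mathrm{Cov}(x),\quad U=\rho y+\sigma\varepsilon z.$$
Let $\mathcal H$ be the RKHS of $h(\langle u,u'\rangle)$ on $\mathbb R^d$. We identify a vector field $F$ with the operator $v\mapsto F_v=\langle v,F\rangle$ from $\mathbb R^d$ to $\mathcal H$. This defines $\|F\|_{\rm op}$ and the Hilbert–Schmidt norm $\|F\|_{\rm HS}$.

Define operators into $L^2(\pi\otimes N(0,I_d))$ by $\mathcal Sg=g(U)/\varepsilon$ and $Zv=\langle v,z\rangle$. The rescaled denoiser $F_t(u)=\varepsilon\hat f_t(u/\varepsilon)$ solves $\partial_\tau F=-\mathcal S^*(\mathcal SF+Z)$. With $\varphi(\lambda)=(1-e^{-\tau\lambda})/\lambda$,
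$$F=-\mathcal S^*\varphi(\mathcal S\mathcal S^*)Z=-\varphi(\mathcal S^*\mathcal S)\mathcal S^*Z,\qquad \mathcal SF=-(I-e^{-\tau\mathcal S\mathcal S^*})Z.\tag{3}$$
Gaussian integration by parts gives $Z^*\mathcal Sg=\sigma\mathbb E\nabla g(U)$. By the spectral theorem, for every unit vector $v$,
$$\max\big(\|\mathcal SF_v\|^2,\ \tau^{-1}\|F_v\|_{\mathcal H}^2\big)\le\langle Zv,(I-e^{-\tau\mathcal S\mathcal S^*})Zv\rangle=-\sigma\mathbb E\,\partial_vF_v(U)\le1.\tag{4}$$
The rescaled sampler $Y_t=\varepsilon\hat x_t$ solves, up to a possible explosion,
$$dY=\big(Y+\tfrac2\sigma F_t(Y)\big)ds+\sqrt2\,\varepsilon\,dB_s,\qquad Y_T\sim N(0,\varepsilon^2I).\tag{5}$$

## 3 Learning the score across noise levels

### 3.1 High noise: linearization for arbitrary data

Let $\Sigma_t=\rho_t^2\Sigma+\sigma_t^2I$ and $F^{\rm lin}_t(u)=-\sigma_t\varphi(\Sigma_t)u$. Put $\varrho_t=\rho_t+\varepsilon$ and $\delta_t=\varrho_t+\|\mu\|$. Every projection of $U$ on a unit vector has size $O(\varrho)$.

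**Proposition 1 (Linearization).** For fixed $\tau$, the difference $D=F_t-F_t^{\rm lin}$ satisfies
$$\|D\|_{\rm op}\le C\min(1,\varrho\delta/\varepsilon),\qquad \|D\|_{\rm HS}\le C\varrho/\varepsilon,\qquad \big(\mathbb E\|D(U)\|^2\big)^{1/2}\le C\varrho\delta.$$

The kernel operator itself need not linearize, since its nonlinear part can have norm of order $d\rho^4$. The proof splits the nonlinear features into two pieces and controls them in different norms.

### 3.2 Fixed noise: the equations of the data

Write $y=(\xi,w)\in\mathbb R^r\times\mathbb R^{d-r}$, and call $\xi$ the *latent* and $w$ the *bulk*. Either $r\ge0$ is fixed and $\mathsf L=\mathbb R^r$, or $r\to\infty$ and $\mathsf L=\ell^2$. In the second case, vectors are padded with zeros or truncated as needed.

Let $\mathcal H_{\mathsf L}$ be the RKHS of $h(\langle a,a'\rangle)$ on $\mathsf L$. For a law $\nu$ on $\mathsf L$ with support $\mathcal M$ and covariance $\Sigma_\nu$, the space of *equations* is
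$$\mathcal I_t=\{g\in\mathcal H_{\mathsf L}:\ g=0\text{ on }\rho_t\mathcal M\}.$$

**Assumption 3 (Latent structure).** $\|\mathbb Eww^{\mathsf T}\|_{\rm op}=o(d^{-1/2})$, the law of $\xi$ converges weakly to $\nu$ on $\mathsf L$ with its norm topology, and one of the following holds.

- *Thick case:* $\mathcal I_t=\{0\}$ for every $t$.
- *Thin case:* $r$ is fixed, $\Sigma_\nu$ is invertible, and $\xi\in\mathcal M$ almost surely under $\pi$.

The bulk may depend on the latent in any way. The thin case covers clusters and manifolds. Since the functions in $\mathcal H_{\mathsf L}$ are analytic, the thick case covers:

- $r=0$, that is, all data with $\|\mathbb Exx^{\mathsf T}\|_{\rm op}=o(\sqrt d)$;
- every $\nu$ with a density on $\mathbb R^r$;
- power-law data with independent $y_j$ uniform on $[-j^{-\alpha/2},j^{-\alpha/2}]$ and $\alpha>1$, taking $r=d$.

In the thick case set $V_t=0$. In the thin case let $V_t\in\mathcal I_t^{\,r}$ be the gradient flow, run from zero for time $\tau$ inside $\mathcal I_t^{\,r}$, of
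$$\tfrac12\,\mathbb E_\nu\|\sigma_t\nabla V(\rho_t\xi)+I_r\|_{\rm F}^2.\tag{6}$$

**Proposition 2 (The limiting denoiser).** Under Assumption 3, for fixed $\tau,t>0$ and $a\in\mathsf L$,
$$\|F_t(a,0)-(V_t(a),0)\|\to0.$$

**Remark.** Suppose that all $\alpha_j$ are positive, and that $\mathcal M$ is a compact submanifold whose normal spaces are spanned by gradients of polynomials vanishing on it. The gradients of elements of $\mathcal I_t$ are then dense among square-integrable normal fields. As $\tau\to\infty$, the matrix $-\sigma\nabla V_t(\rho\xi)$ therefore converges in $L^2(\nu)$ to the normal projection. In this sense the model learns the geometry.

### 3.3 Polynomial training times

**Assumption 4 (Subspace data).** $r\ge1$ is fixed and $w=0$. The law of $\xi$ is within Wasserstein-1 distance $d^{-c_0}$ of $\nu$ for some $c_0>0$, and $\nu$ dominates a positive multiple of Lebesgue measure on some ball. Moreover $\mathsf t=d^\theta$, where $k<\theta<k+1$ for an integer $k\ge1$, and $\alpha_0,\dots,\alpha_k>0$.

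The Wasserstein condition holds with high probability for $n\ge d^c$ independent samples, for any $c>0$. Let $p(a)$ be the polynomial field of degree at most $k$ that best predicts $-z'$ in mean square from $a=\rho\xi+\sigma\varepsilon z'$, where $\xi\sim\nu$ and $z'\sim N(0,I_r)$.

**Proposition 3 (Polynomial denoisers).** Under Assumption 4, there is $c>0$ such that for all $t\in[t_0,T]$ and all unit $v\in\mathbb R^r$,
$$\|F_v(U)/\varepsilon-p_v(U)\|_{L^2}+\tau^{-1/2}\|F_v\|_{\mathcal H}\le d^{-c}.$$

## 4 Generation: the implicit bias on structured data

### 4.1 The Gaussian phase of the reverse process

Let $\tilde Y$ solve (5) with $F^{\rm lin}$ in place of $F$, using the same initial point and Brownian motion. It is a centered Gaussian process. We take $\tau>\log2$, which is the condition for its drift to contract at pure noise.

**Theorem 1 (Pathwise linearization for arbitrary data).** Fix $\tau>\log2$. There are constants $t_*$ and $C$, depending only on $h,R,\tau$, such that for $t\in[t_*,T]$ and $\chi\in(0,1)$,
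$$\mathbb P\Big(\sup_{t'\in[t,T]}\frac{\|Y_{t'}-\tilde Y_{t'}\|}{\varrho_{t'}}>\chi\Big)\le\frac C\chi\Big(\rho_t+T(\varepsilon+\|\mu\|)\Big).$$

The last term tends to zero by Assumption 2. While $\rho_t=o(1)$, the error summed over all $d$ coordinates is negligible compared with a single large-scale feature.

### 4.2 The generated distribution

Let $\gamma$ be the unique bounded solution on $(0,\infty)$ of
$$x(1+x)\gamma'(x)=1-\big(1-2e^{-\tau(1+x)}\big)\gamma(x),\tag{7}$$
and set $\beta_\tau=\gamma(\infty)$. Then $1\le\beta_\tau\le(1-2e^{-\tau})^{-1}$. Consider the deterministic flow on $\mathsf L$ given by
$$\dot\zeta=\frac2{\rho_t\sigma_t}V_t(\rho_t\zeta),\tag{8}$$
started at $t=\infty$. Let $\mathcal D$ be the open set of initial points whose solution exists down to $t_0$, and define $\Phi(\zeta_\infty)=\zeta_{t_0}$ on $\mathcal D$. Since $V_t$ vanishes on $\rho_t\mathcal M$, the map $\Phi$ fixes every point of $\mathcal M$.

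**Theorem 2 (The generated law).** Fix $\tau>\log2$ and suppose that Assumption 3 holds. The sampler can be coupled with $G\sim N(0,\beta_\tau\Sigma_\nu)$ and a vector $W$ so that, on the event $\{G\in\mathcal D\}$,
$$\big\|Y_{t_0}-\rho_{t_0}(\Phi(G),0)-W\big\|\to0\quad\text{in probability.}$$
Given $G$, the vector $W$ is centered Gaussian, and its covariance has operator norm $o_{\mathbb P}(d^{-1/2})$.

Let $\hat\xi$ denote the first $r$ coordinates of $Y_{t_0}/\rho_{t_0}$. Under the exact reverse process, its law converges to $\nu$. In the thick case $\mathcal D=\mathsf L$ and $\Phi$ is the identity, which gives the following.

**Corollary 1 (The Gaussian barrier persists).** In the thick case, the finite-dimensional marginals of $\hat\xi$ converge to those of $N(0,\beta_\tau\Sigma_\nu)$. If $r=0$, the whole sample $\hat x_{t_0}$ is within $o_{\mathbb P}(\sqrt d)$ of a Gaussian vector.

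In the thin case, samples can reach the support, but with frequencies inherited from the Gaussian.

**Corollary 2 (Minority classes are suppressed).** In the thin case, let $r=1$ and $\nu=(1-\omega)\delta_{\xi_0}+\omega\delta_{\xi_1}$, where $0<\omega<1/2$, $\xi_0=-\omega$ and $\xi_1=1-\omega$. Suppose that $\alpha_0,\dots,\alpha_3>0$. For every $\chi>0$,
$$\liminf_{\tau\to\infty}\ \liminf_{d\to\infty}\ \mathbb P\big(|\hat\xi-\xi_0|<\chi\big)\ \ge\ \mathbb P\Big(N(0,1)<\sqrt{(1-\omega)/\omega}\Big).$$

In this limit the minority receives probability at most $e^{-(1-\omega)/(2\omega)}$. It receives less than $16\%$ however close $\omega$ is to $1/2$. The reason is that the first equation to be learned is quadratic, and a quadratic vector field cannot attract toward both of its zeros.

### 4.3 The hierarchy at polynomial training times

For $\ell>0$, let $\mathsf m_{k,\ell}$ be the polynomial field of degree at most $k$ that best predicts $\xi\sim\nu$ from $\ell\xi+B_\ell$. Here $B$ is a Brownian motion in $\mathbb R^r$. Define
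$$dX_\ell=\mathsf m_{k,\ell}(X_\ell)\,d\ell+dB_\ell,\qquad X_0=0.\tag{9}$$
Let $\mathcal E_k$ be the event that $X$ does not explode and $\sup_{\ell\ge1}\|X_\ell\|/\ell<\infty$. On $\mathcal E_k$, the ratio $X_\ell/\ell$ has a limit $\xi^{(k)}$. Set $\nu_k=\mathbb P(\mathcal E_k,\ \xi^{(k)}\in\cdot\,)$.

**Theorem 3 (The generative hierarchy).** Under Assumption 4, the sampler can be coupled with $X$ so that $\hat\xi\to\xi^{(k)}$ in probability on $\mathcal E_k$. Moreover:

- (a) $\nu_k$ depends only on the moments of $\nu$ of order at most $2k$, and $\nu_1=N(0,\Sigma_\nu)$.
- (b) $\nu_k$ gives positive mass to every nonempty open set. Since $\nu$ has compact support, $\hat\xi$ does not converge in law to $\nu$.
- (c) If $\nu$ has finite differential entropy, then $\nu_k\to\nu$ in total variation as $k\to\infty$.

Take $\pi$ to be the population law. By (4) and (13) below, the test loss per coordinate is $O(1/d+1/\tau)$ at every noise level. It vanishes polynomially fast, while by (b) a fixed fraction of the samples have latents far from the support.

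## 5 Conclusion and future directions

A lazy diffusion model places its probability mass at a noise level where it can fit only low-degree polynomials. At lower noise it learns the geometry of the data, but it no longer moves mass along the support.

Several cases remain open. We do not describe the sampler on the event that the limiting dynamics explode. Theorem 3 excludes integer exponents and data with a bulk, and Assumption 3 excludes the critical spectrum $\lambda_j\propto1/j$. Our kernels are entire, and each noise level has its own model. Parameter sharing or feature learning might carry the geometry learned at low noise back to the speciation time.

## Appendix A: Technical preliminaries

**Lemma 1.** For $g\in\mathcal H$ and $j\ge0$, $\|\nabla^jg(u)\|_{\rm F}\le C_je^{A\|u\|^2}\|g\|_{\mathcal H}$.

*Proof.* In the positive definite order on kernels in $(w,w')$,
$$h(\langle u+w,u+w'\rangle)\preceq Ae^{A\langle u+w,u+w'\rangle}\preceq Ae^{2A\|u\|^2}e^{2A\langle w,w'\rangle}.$$
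The second inequality holds because the exponents differ by the positive definite kernel $A\langle u-w,u-w'\rangle$. If $K\preceq K'$, the RKHS of $K$ embeds contractively in that of $K'$ [Aro50]. Applying this to $g(u+\cdot)$ gives
$$\sum_j\frac{\|\nabla^jg(u)\|_{\rm F}^2}{(2A)^jj!}\le Ae^{2A\|u\|^2}\|g\|_{\mathcal H}^2.\qquad\square$$

Thus a field with $\|F\|_{\rm op}\le C$ has a Jacobian that is bounded and Lipschitz on balls, in operator norm and uniformly in $d$.

**Lemma 2.** Let $W\sim N(0,\Gamma)$ with $\mathrm{Tr}\,\Gamma\le C$ and $\|\Gamma\|_{\rm op}\le\eta^2$, where $\eta$ is below a small constant. For $m\in\mathbb R^d$, $j\in\{0,1\}$ and $C_m=Ce^{C\|m\|^2}$,
$$\mathbb E\|\nabla^jg(m+W)-\nabla^jg(m)\|^2\le C_m\eta^2\|g\|_{\mathcal H}^2,$$
$$\mathbb E\|F(m+W)-F(m)-\nabla F(m)W\|^2\le C_m\big(\eta^2\|F\|_{\rm op}^2+\eta^4\|F\|_{\rm HS}^2\big).$$

*Proof.* Gaussian interpolation gives
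$$\mathbb E\phi(m+W)-\phi(m)=\tfrac12\int_0^1\mathbb E\langle\nabla^2\phi(m+\sqrt sW),\Gamma\rangle\,ds,$$
and $\|\Gamma\|_{\rm F}\le C\eta$. The Poincaré inequality gives $\mathrm{Var}\,\phi(m+W)\le\eta^2\mathbb E\|\nabla\phi(m+W)\|^2$. With Lemma 1, these prove the first bound.

For the second, the mean of the remainder has norm $\sup_{\|v\|=1}|\mathbb EF_v(m+W)-F_v(m)|$. Its total variance is at most $\eta^2\sum_i\mathbb E\|\nabla F_i(m+W)-\nabla F_i(m)\|^2$. Apply the first bound to both. $\square$

**Lemma 3.** For fixed $\tau$, the maps $\mathcal S\mapsto\mathcal S^*\varphi(\mathcal S\mathcal S^*)$ and $\mathcal S\mapsto e^{-\tau\mathcal S\mathcal S^*}$ are $C$-Lipschitz in both the operator norm and the Hilbert–Schmidt norm.

*Proof.* They are blocks of the functions $x\varphi(x^2)$ and $e^{-\tau x^2}$, applied to the self-adjoint operator with off-diagonal blocks $\mathcal S$ and $\mathcal S^*$. For $g\sim N(0,1)$,
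$$e^{-\tau x^2}=\mathbb E\cos(\sqrt{2\tau}gx),\qquad x\varphi(x^2)=\int_0^\tau\frac{\mathbb E[g\sin(\sqrt{2s}gx)]}{\sqrt{2s}}\,ds.$$
By Duhamel's formula, $\|e^{i\lambda X}-e^{i\lambda X'}\|\le|\lambda|\,\|X-X'\|$ in both norms for self-adjoint $X,X'$. $\square$

## Appendix B: Linearization at high noise

### B.1 Proof of Proposition 1

Let $\Pi_1$ and $\Pi_2$ project $\mathcal H$ onto its terms of degree one and of degree at least two. In $L^2$, let $\mathsf E$ project onto the constants and let $\mathsf E_z$ average over $z$. Then $\mathcal S=\mathcal S_0+\mathcal S_1+\mathcal S_2$, where
$$\mathcal S_0=(I-\mathsf E)\mathcal S\Pi_1+\mathsf E\mathcal S(I-\Pi_1),\quad \mathcal S_1=(\mathsf E_z-\mathsf E)\mathcal S\Pi_2+\mathsf E\mathcal S\Pi_1,\quad \mathcal S_2=(I-\mathsf E_z)\mathcal S\Pi_2.$$
The two summands of $\mathcal S_0$ act on orthogonal subspaces and have orthogonal ranges. The first has Gram matrix $\Sigma_t$, and the range of the second is orthogonal to that of $Z$. Hence (3), with $\mathcal S_0$ in place of $\mathcal S$, yields $F^{\rm lin}$.

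*Size of the perturbations.* Let $g$ be a unit vector in the range of $\Pi_2$, so that $g(0)=0$ and $\nabla g(0)=0$. For $\|m\|\le R\rho$, Lemmas 1 and 2 give
$$\mathbb E_z|g(m+\sigma\varepsilon z)|^2+\mathbb E_z\|\nabla g(m+\sigma\varepsilon z)\|^2\le C\varrho^2.$$
Therefore $\|\mathsf E\mathcal S\Pi_2\|_{\rm op}\le C\varrho/\varepsilon$, and the Poincaré inequality gives $\|\mathcal S_2\|_{\rm op}\le C\varrho$.

For each $y$, the functional $g\mapsto\mathbb E_z[g(\rho y+\sigma\varepsilon z)-g(\sigma\varepsilon z)]$ has norm at most $C\rho\varrho$ on the range of $\Pi_2$. Integrating its squared norm over $y$ gives $\|(\mathsf E_z-\mathsf E)\mathcal S\Pi_2\|_{\rm HS}\le C\rho\varrho/\varepsilon$. Also $\|\mathsf E\mathcal S\Pi_1\|_{\rm HS}=\rho\|\mu\|/\varepsilon$. Thus $\|\mathcal S_1\|_{\rm HS}\le C\varrho\delta/\varepsilon$.

*The first two bounds.* Remove $\mathcal S_1$ and then $\mathcal S_2$, using Lemma 3. Since $\|Z\|_{\rm op}=1$ and $\|Z\|_{\rm HS}=1/\varepsilon$,
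$$\|D\|_{\rm op}\le C(\|\mathcal S_1\|_{\rm HS}+\|\mathcal S_2\|_{\rm op}),\qquad\|D\|_{\rm HS}\le C(\|\mathcal S_1\|_{\rm HS}+\|\mathcal S_2\|_{\rm op}/\varepsilon).$$
In addition, $\|D\|_{\rm op}\le C$ by (4).

*The third bound.* We have $\mathbb E\|D(U)\|^2=\varepsilon^2\|\mathcal SD\|_{\rm HS}^2$ and
$$\mathcal SD=(e^{-\tau\mathcal S\mathcal S^*}-e^{-\tau\mathcal S_0\mathcal S_0^*})Z-\mathcal S_1F^{\rm lin}.$$
The last term, and the removal of $\mathcal S_1$ from the first exponential, each contribute at most $C\varrho\delta/\varepsilon$. The remaining exponents differ by $\tau(\mathcal S_2\mathcal S_2^*+\mathcal S_0\mathcal S_2^*+\mathcal S_2\mathcal S_0^*)$. Here $\|\mathcal S_2\mathcal S_2^*\|_{\rm op}\le C\varrho^2$, while $\mathcal S_0\mathcal S_2^*=\mathsf E\mathcal S\Pi_2\mathcal S_2^*$ has rank at most one and norm at most $C\varrho^2/\varepsilon$. Duhamel's formula bounds their contribution by $C\varrho^2/\varepsilon$. $\square$

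### B.2 The linear process

**Lemma 4.** The covariance of $\tilde Y_t$ is $\varepsilon^2\Sigma_t\gamma_t(\Sigma)$, where $0\le\gamma_t\le C$ for $t$ above a constant $t_*$. For fixed $t$, $\gamma_t(\lambda)\to\beta_\tau$ uniformly over $\lambda\in[d^{1/4},R^2d]$.

*Proof.* Along an eigenvector of $\Sigma$ with eigenvalue $\lambda$, put $c=1+\rho^2(\lambda-1)$ and write the variance as $\varepsilon^2c\gamma$. Itô's formula and $\dot c=2(c-1)$ give
$$c\dot\gamma=2\big[1-(1-2e^{-\tau c})\gamma\big],\qquad\gamma_T=1/c_T.$$
Choose $t_*$ with $\tau\sigma_{t_*}^2>\log2$. Since $c\ge\sigma^2$, the solution is bounded for $t\ge t_*$.

For $\lambda>1$, the substitution $x=c-1$ gives (7). In the variable $l=\log(x/(1+x))<0$, this reads $d\gamma/dl=1-a(l)\gamma$ with $1-2e^{-\tau}\le a\le1$. It has a unique bounded solution on $(-\infty,0)$, with values in $[1,(1-2e^{-\tau})^{-1}]$, and other solutions approach that one exponentially fast. Finally, $x_T\le R^2d^{1-2\kappa}\to0$ and $x_t\to\infty$ uniformly in the stated range. $\square$

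### B.3 Proof of Theorem 1

Write $D(u)=b_0+Ju+N(u)$ with $N=\Pi_2F$. For $t\ge t_*$, with $t_*$ large, both $U$ and $\tilde Y_t$ are distributed as an independent sum $m+W$. Here $W$ is centered Gaussian with covariance at most $C\varepsilon^2I$, and $\mathbb E[\|m\|^je^{C\|m\|^2}]\le C\rho^j$ for $j\le4$. For $\tilde Y_t$, this follows by splitting $\Sigma_t=\rho^2\Sigma+\sigma^2I$ in Lemma 4.

Expand $N$ around $m$. Lemmas 1 and 2 and Proposition 1 give
$$\mathbb E\|N(m+W)\|^2\le C\big(\rho^4+\varepsilon^2\rho^2\|N\|_{\rm HS}^2+\varepsilon^2\|N\|_{\rm op}^2+\varepsilon^4\|N\|_{\rm HS}^2\big)\le C\varrho^2\delta^2,$$
$$\mathbb E\|\nabla N(m+W)\|_{\rm op}\le C(\rho+\varepsilon\|N\|_{\rm HS})\le C\varrho.\tag{10}$$

*The drift error.* The first estimate at $U$, together with Proposition 1, gives
$$\|b_0+\rho J\mu\|^2+\varepsilon^2\mathrm{Tr}(J\Sigma_tJ^{\mathsf T})=\mathbb E\|b_0+JU\|^2\le C\varrho^2\delta^2.$$
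Since $\|J\|_{\rm op}\le C$ and $\mathrm{Cov}(\tilde Y_t)\preceq C\varepsilon^2\Sigma_t$, it follows that $\mathbb E\|D(\tilde Y_t)\|\le C\varrho\delta$.

*The growth rate.* By (4), the symmetric part of $\mathbb E\nabla F(U)$ is negative semidefinite. By (10), that of $\nabla F(0)$ is then at most $C\varrho I$.

Choose $c_*\in(0,1]$ with $2\varphi(1+c_*^2R^2)\ge1$, which is possible because $\tau>\log2$. If $\rho\le c_*\varepsilon$, then $\|J\|_{\rm op}\le C\delta$. In that range the symmetric part of $I+\frac2\sigma\nabla F(0)=I-2\varphi(\Sigma_t)+\frac2\sigma J$ is at most $C\delta I$.

Put $\bar\varrho=\max(\rho,c_*\varepsilon)$, so that $c\varrho\le\bar\varrho\le\varrho$ and $\dot{\bar\varrho}/\bar\varrho=\mathbf 1\{\rho>c_*\varepsilon\}$. Define
$$\Lambda_t=C\Big(\delta_t+\|\nabla N(\tilde Y_t)\|_{\rm op}+\varrho_te^{C\|\tilde Y_t\|^2}+\|D(\tilde Y_t)\|/\bar\varrho_t\Big),\qquad L_t=\int_t^T\Lambda_{t'}\,dt'.$$
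On the ball of radius $\bar\varrho_t$ around $\tilde Y_t$, the symmetric part of the Jacobian of the drift in (5) is at most $(\dot{\bar\varrho}/\bar\varrho+\Lambda_t)I$. Moreover $\mathbb E\Lambda_t\le C\delta_t$, so $\mathbb EL_t\le C(\rho_t+T(\varepsilon+\|\mu\|))$.

*Conclusion.* The ratio $e_t=\|Y_t-\tilde Y_t\|/\bar\varrho_t$ satisfies $\dot e\le\Lambda e+\Lambda$ while $e\le1$. On $\{L_t<1/2\}$, therefore, $e_{t'}\le2L_{t'}$ for all $t'\ge t$. Markov's inequality proves the theorem. $\square$

We record a consequence. Let $Y'$ solve (5) from $Y'_{t_1}=\tilde Y_{t_1}$, where $t_1\ge t$. On $\{L_t<1/2\}$, the same argument keeps $Y'$ in the same balls. The Jacobian bound then gives
$$\|Y'_t-\tilde Y_t\|\le1,\qquad\|Y_t-Y'_t\|\le e^{L_t}\bar\varrho_te_{t_1}\le4L_{t_1}.\tag{11}$$

## Appendix C: The generated law at linear training times

### C.1 Proof of Proposition 2

*Step 1: bounded functions do not see the bulk.* Fix a shift $b$ in the latent space and put $a=\rho\xi+b$. The quantity
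$$\sup_{\|g\|_{\mathcal H}\le1}\mathbb E|g(a,\rho w)-g(a,0)|^2$$
is the norm of the integral operator on $L^2(\pi)$ with kernel $h(\langle a,a'\rangle+\rho^2\langle w,w'\rangle)-h(\langle a,a'\rangle)$. Its Hilbert–Schmidt norm is at most $C\|\mathbb Eww^{\mathsf T}\|_{\rm F}\to0$.

Let $g_d\in\mathcal H$ be a bounded sequence, and put $\bar g_d=g_d(\cdot,0)\in\mathcal H_{\mathsf L}$. With Lemma 2, we obtain $g_d(U)-\bar g_d(\rho\xi)\to0$ in $L^2$. For fixed $r$, the same holds for the latent partial derivatives, because Lemma 1 approximates them uniformly by difference quotients.

Suppose that $\bar g_d$ converges weakly to $g$. By Lemma 1, the functions and their derivatives converge pointwise and are equi-Lipschitz on balls. Hence $\mathbb Eg_d(U)^2\to\mathbb E_\nu g(\rho\xi)^2$. If $\|\mathcal Sg_d\|$ is bounded, this limit is zero and $g\in\mathcal I_t$. For fixed $r$, Bessel's inequality in $z_1,\dots,z_r$ also gives
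$$\|\mathcal Sg_d\|^2\ge\sigma^2\sum_{j\le r}\mathbb E\big(\mathbb E_z\partial_jg_d(U)\big)^2\longrightarrow Q(g):=\sigma^2\mathbb E_\nu\|\nabla g(\rho\xi)\|^2.\tag{12}$$

*Step 2: the thick case.* Given $a\in\mathsf L$, choose unit vectors $v_d$ with $F_{v_d}(a,0)=\|F(a,0)\|$. By (4), Step 1 applies to $g_d=F_{v_d}$. Every weak limit is zero, so $\|F(a,0)\|\to0$.

*Step 3: the thin case.* View $\mathcal H_{\mathsf L}$ as a subspace of $\mathcal H$, so that $g\mapsto\bar g$ is the orthogonal projection. Let $\Pi$ project onto $\mathcal I_t$, and let $\mathcal A$ be the operator of the form $Q$ on $\mathcal I_t$.

For $\phi\in\mathcal H_{\mathsf L}$, the function $g_d=(I+\mathcal S^*\mathcal S)^{-1}\phi$ minimizes
$$\Psi_d(g)=\|\mathcal Sg\|^2+\|g\|_{\mathcal H}^2-2\langle g,\phi\rangle_{\mathcal H}.$$
Likewise, $g_\infty=(I+\mathcal A)^{-1}\Pi\phi$ minimizes over $\mathcal I_t$ the functional $\Psi$ in which $Q(g)$ replaces $\|\mathcal Sg\|^2$.

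Since $\Psi_d(g_d)\le0$, Step 1 applies, and (12) gives $\liminf\Psi_d(g_d)\ge\Psi(g_\infty)$. Since $g_\infty(\rho\xi)=0$ almost surely under $\pi$, a Taylor expansion in the noise gives $\Psi_d(g_\infty)\to\Psi(g_\infty)$. Therefore
$$\|g_d-g_\infty\|_{\mathcal H}^2\le\Psi_d(g_\infty)-\Psi_d(g_d)\to0.$$
This convergence extends to powers of the resolvent. On $[0,\infty)$, the function $\varphi$ is a uniform limit of polynomials in $(1+\lambda)^{-1}$ without constant term. Hence $\varphi(\mathcal S^*\mathcal S)\phi-\varphi(\mathcal A)\Pi\phi\to0$ in $\mathcal H$.

Take $\phi=h(\langle a,\cdot\rangle)$. By (3) and (6),
$$F(a,0)=-\sigma\mathbb E\nabla[\varphi(\mathcal S^*\mathcal S)\phi](U),\qquad V(a)=-\sigma\mathbb E_\nu\nabla[\varphi(\mathcal A)\Pi\phi](\rho\xi).$$
The map $g\mapsto\mathbb E\nabla g(U)$ is bounded uniformly in $d$ by Lemma 1, and the claim follows. $\square$

### C.2 Proof of Theorem 2

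We first check that (8) can be started at infinity in the thin case. The field is measurable in $t$ by Proposition 2. On bounded sets, $\zeta\mapsto V_t(\rho\zeta)$ has second derivatives $O(\rho^2)$. It vanishes at $r+1$ affinely independent points, so it is $O(\rho^2)$ in $C^1$. The field in (8) is therefore $O(\rho_t)$ in $C^1$, which is integrable.

Let $\zeta'$ solve (8) from $\zeta'_{t_1}=\zeta_\infty$. As $t_1\to\infty$, $\zeta'$ converges to $\zeta$ uniformly in time and uniformly over initial points in compact subsets of $\mathcal D$. In the thick case both flows are constant. Fix a compact set $\mathcal K\subset\mathcal D$ and a large $t_1$.

*Step 1: the Gaussian at time $t_1$.* Put $\eta^2=\max(4\|\mathbb Eww^{\mathsf T}\|_{\rm op},d^{-3/4})$, so that $d\eta^4\to0$. Let $P$ project onto the eigenvectors of $\varepsilon^2\Sigma$ with eigenvalue above $\eta^2$.

We have $\mathbb E\xi\xi^{\mathsf T}\to\Sigma_\nu$ in trace norm, and $\varepsilon^2P\Sigma-\mathbb E\xi\xi^{\mathsf T}\oplus0\to0$ in operator norm. Moreover
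$$\varepsilon^2\Sigma\preceq2\mathbb E\xi\xi^{\mathsf T}\oplus2\mathbb Eww^{\mathsf T},$$
so Weyl's inequality gives $\lambda_j(\varepsilon^2P\Sigma)\le4\lambda_j(\mathbb E\xi\xi^{\mathsf T})$. The eigenvalue tails are thus uniformly summable, and the convergence holds in trace norm.

By Lemma 4, the covariance of $P\tilde Y_{t_1}/\rho_{t_1}$ approaches $\beta_\tau\Sigma_\nu\oplus0$ in trace norm. For positive operators, $\|\Gamma_1^{1/2}-\Gamma_2^{1/2}\|_{\rm HS}^2\le\mathrm{Tr}|\Gamma_1-\Gamma_2|$. We can therefore construct $G$ so that
$$\tilde Y_{t_1}=\rho_{t_1}(G,0)+W_{t_1}+o_{\mathbb P}(1),\qquad W_{t_1}=(I-P)\tilde Y_{t_1},$$
with $G$ independent of $W_{t_1}$ and of the later Brownian increments.

*Step 2: expansion around the flow.* Work on $\{G\in\mathcal K\}$. Start $\zeta'$ from $G$, set $m_t=\rho_t(\zeta'_t,0)$, and solve
$$dW=\big(I+\tfrac2\sigma\nabla F_t(m_t)\big)W\,ds+\sqrt2\,\varepsilon\,dB_s.$$
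The coefficient is bounded independently of $d$ and $t_1$. Given $G$, the vector $W_t$ is centered Gaussian. For fixed $t_1$, its covariance has trace $O(1)$ and operator norm $O(\eta^2)$.

The process $m+W$ solves (5) up to the forcing term
$$\tfrac2\sigma\big[F_t(m+W)-\nabla F_t(m)W-(V_t(\rho\zeta'),0)\big].$$
Its conditional expected norm is bounded. It tends to zero for each $t$ by Proposition 2 and Lemma 2, because $\eta^4\|F_t\|_{\rm HS}^2\le\tau d\eta^4\to0$. The drift in (5) is Lipschitz on balls uniformly in $d$. For $Y'$ as in (11), Gronwall's inequality gives
$$\sup_{t\in[t_0,t_1]}\|Y'_t-m_t-W_t\|\to0\quad\text{in probability.}$$

*Step 3: return to the sampler.* Given $\chi>0$, choose $t_2\ge t_*$ with $\limsup_d\mathbb P(L_{t_2}\ge1/2)<\chi$, and take $t_1>t_2$. By (11) and Step 2, outside an event of probability $2\chi+o(1)$, the norm $\|W_{t_2}\|$ is bounded independently of $t_1$. By the linear equation for $W$, so is $\sup_{[t_0,t_2]}\|Y'\|$.

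Gronwall's inequality on $[t_0,t_2]$ and (11) now give $\|Y_{t_0}-Y'_{t_0}\|\le CL_{t_1}$ whenever the right side is below one. This constant does not depend on $t_1$, and $\limsup_d\mathbb EL_{t_1}\le C\rho_{t_1}$.

Let $d\to\infty$ and then $t_1\to\infty$. Finally let $\chi\to0$ and let $\mathcal K$ exhaust the mass of $G$ in $\mathcal D$. A diagonal choice of $t_1$, growing slowly with $d$, gives the stated coupling. We set $W=0$ where $\zeta'$ explodes. $\square$

### C.3 Proof of Corollary 2

Constants in this proof do not depend on $\tau$. Identify $V\in\mathcal I_t$ with $P(\zeta)=\sigma V(\rho\zeta)/\rho=\sum_jc_j\zeta^j$. Then (8) reads $\dot\zeta=2P_t(\zeta)/\sigma^2$, and the RKHS norm becomes
$$\|P\|_t^2=\sigma^{-2}\sum_jc_j^2\rho^{2-2j}/\alpha_j.$$
By Cauchy–Schwarz, the terms of $P$ of degree at least $j$ sum to $O(\rho^{j-1}\|P\|_t)$ in $C^2$ on bounded sets. Conversely, a polynomial of degree $j\le3$ with bounded coefficients has norm $O(\rho^{1-j})$.

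Let $\mathsf D:\mathcal I_t\to L^2(\nu)$ be differentiation. By (6), the slopes $s=(s_0,s_1)=-\mathsf DP_t$ satisfy $s=(I-e^{-\tau\mathsf D\mathsf D^*})\mathbf 1$. Since $P_t$ lies in the range of $\mathsf D^*$, it has the least norm among elements of $\mathcal I_t$ with these slopes.

Put $Q(\zeta)=(\zeta-\xi_0)(\zeta-\xi_1)$. The cubic interpolant with the same slopes is
$$H_s=Q(\zeta)\,[s_0(\xi_1-\zeta)-s_1(\zeta-\xi_0)].$$
Hence $\|P_t\|_t\le C|s|\rho^{-2}$, and the terms of degree at least four are $O(\rho|s|)$. By uniqueness of cubic interpolation, $P_t=H_s+O(\rho|s|)$ in $C^2$ on bounded sets.

*The slopes.* A unit vector of $\mathcal I_t$ equals $c_2Q+O(\rho^2)$, and the functional $c_2$ has norm of order $\rho$. For small $\rho$, the operator $\mathsf D\mathsf D^*$ therefore has top eigenvalue $\lambda_1\asymp\rho^2$, with eigenvector $(-1,1)+O(\rho)$, and second eigenvalue $\lambda_2\le C\rho^4$. Cubic interpolation gives $\lambda_2\ge c\rho^4$ for all $t\ge t_0$. Writing $A_i=1-e^{-\tau\lambda_i}$, we obtain for small $\rho$
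$$s=A_1(1-2\omega)(1,-1)+A_2(2\omega,2-2\omega)+O(\rho A_1).$$

*The flow.* For $\rho\le\tau^{-1/3}$ we have $A_2/A_1\le C\tau^{-1/3}$, so
$$P_t=A_1\big[(1-2\omega)Q+O(\tau^{-1/3})\big].$$
Over this range, $\int A_1\,dt\ge c\log\tau$. The field $Q$ attracts all of $(-\infty,\xi_1)$ to $\xi_0$. For large $\tau$, the flow therefore carries any given compact subset of that half-line into any given neighborhood of $\xi_0$.

For $\rho\ge\tau^{-1/3}$ and large $\tau$, we have $s_0\ge c>0$. For small $\rho$ this follows from the formula for $s$. For $\rho$ bounded below, it follows from $s\to\mathbf 1$. Since $P_t$ is bounded in $C^2$, we get $(\zeta-\xi_0)P_t(\zeta)\le0$ on a fixed neighborhood of $\xi_0$, and the trajectory does not move away again.

Thus $\Phi\to\xi_0$ locally uniformly on $(-\infty,\xi_1)$ as $\tau\to\infty$. Apply Theorem 2, with $\Sigma_\nu=\omega(1-\omega)$ and $\beta_\tau\to1$. $\square$

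## Appendix D: Polynomial training times

### D.1 The limiting process

For $\ell\le1$, the posterior mean $\mathsf m_{\infty,\ell}(x)=\mathbb E[\xi\mid\ell\xi+B_\ell=x]$ has uniformly bounded derivatives, because they are cumulants of a bounded variable. Its Taylor remainder after degree $k$ has $L^2$ norm $O(\ell^{(k+1)/2})$. The density of $(\ell\xi+B_\ell)/\sqrt\ell$ is bounded below on the unit ball, so the polynomial projection of this remainder has coefficients $O(\sqrt\ell)$ in $x$. Hence $\mathsf m_{k,\ell}$ has bounded coefficients for $\ell\le1$.

For $\ell\ge1$, put $\mathsf v=1/\ell$ and $\zeta=X_\ell/\ell$. Tweedie's formula gives $\mathsf m_{k,\ell}(X_\ell)=\zeta+\mathsf v\,s_{k,\mathsf v}(\zeta)$, where $s_{k,\mathsf v}$ is the projection of the score of $\nu*N(0,\mathsf vI)$ onto polynomials of degree at most $k$. As $\mathsf v$ decreases from $1$ to $0$, the process $\zeta$ has unit noise and drift $s_{k,\mathsf v}$.

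This drift solves the normal equations $\mathbb E[s_{k,\mathsf v}P]=-\mathbb E\nabla P$ for $\deg P\le k$. Their moment matrix is uniformly positive definite for $\mathsf v\in[0,1]$, so the coefficients are again bounded. In particular, $\xi^{(k)}$ exists on $\mathcal E_k$.

*Proof of Theorem 3(a)–(c).* The normal equations involve only moments of order at most $2k$. The best affine predictor is the posterior mean for the prior $N(0,\Sigma_\nu)$. This proves (a).

On both time intervals above, the drift is locally bounded. By Girsanov's theorem, the law restricted to bounded paths is equivalent to the driftless law. This proves (b).

For (c), Girsanov's theorem with localization gives
$$\mathrm{KL}(\nu\,\|\,\nu_k)\le\tfrac12\int_0^\infty\mathbb E\|(\mathsf m_{k,\ell}-\mathsf m_{\infty,\ell})(\ell\xi+B_\ell)\|^2\,d\ell.$$
For $k=1$, the right side is the relative entropy between the laws of the path $\ell\xi+B_\ell$ under the priors $\nu$ and $N(0,\Sigma_\nu)$. It is at most $\mathrm{KL}(\nu\,\|\,N(0,\Sigma_\nu))<\infty$. The integrand decreases to zero in $k$, because polynomials are dense in $L^2$ of a sub-Gaussian law. Dominated convergence and Pinsker's inequality finish the proof. $\square$

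### D.2 Symmetry and extrapolation

Write $u=(a,b)\in\mathbb R^r\times\mathbb R^{d-r}$ and $q=\|b\|^2$. The training problem is invariant under orthogonal maps of $b$, so
$$F(a,b)=\big(F_\parallel(a,q),\ (\psi(a,q)-1/\sigma)\,b\big)$$
for a scalar function $\psi$. Since $\mathcal S(b_1/\sigma)=z_{r+1}$, formula (3) gives $b_1\psi=e^{-\tau\mathcal S^*\mathcal S}(b_1/\sigma)$. Hence
$$\|b_1\psi\|_{\mathcal H}\le C,\qquad\tfrac d{d-r}\,\mathbb E[(q\psi^2)(U)]=\|\mathcal S(b_1\psi)\|^2\le C/\tau.\tag{13}$$

At $b=\sqrt q\,e_1$, the Hessian of $F_v$, for $v\in\mathbb R^r$, has $d-r-1$ diagonal entries equal to $2\partial_qF_v$. That of $b_1\psi$ has as many equal to $2\sqrt q\,\partial_q\psi$. For bounded $a$ and $q\asymp1$, Lemma 1 therefore gives
$$|\partial_qF_v|\le C\varepsilon\|F_v\|_{\mathcal H},\qquad|\partial_q\psi|\le C\varepsilon.\tag{14}$$

For $\xi\sim\nu$, the law of $(\rho\xi+\sigma\varepsilon z')/\varrho$ dominates $c$ times Lebesgue measure on a ball of radius $c$ with bounded center, uniformly in $t$. This follows from the Gaussian term when $\varepsilon/\varrho$ is bounded below, and from Assumption 4 otherwise. In particular, $p$ has bounded coefficients in the variable $a/\varrho$.

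For complex $u$ we have $|g(u)|^2\le h(\|u\|^2)\|g\|_{\mathcal H}^2$. Thus $F_v/\varepsilon$, $\psi$ and $p_v$ are entire functions of $(a,q)$, bounded by $C_Md^{k+1}$ on each complex ball of radius $M$. Call such functions *admissible*, and set
$$\|g\|_*^2=\mathbb E\big[g(U)^2;\ |q(U)-\sigma^2|\le\varepsilon\big].$$

**Lemma 5 (Extrapolation).** There is $J=J(k)$ with the following property. For fixed $M$ and $\delta\in(0,1/4)$, every admissible $g$ satisfies
$$|g|+\varrho\|\nabla_ag\|\le d^{J\delta}(\|g\|_*+d^{-2})$$
on $\Omega_t=\{\|a\|\le M\rho+\varepsilon d^\delta,\ |q-\sigma^2|\le\varepsilon d^\delta\}$, uniformly in $t\in[t_0,T]$.

*Proof.* Use the variable $x=(a/\varrho,(q-\sigma^2)/\varepsilon)$, in which $g$ is still admissible. Under $U$, its two components are independent. The second is a rescaled chi-square variable, with density bounded below on $[-1,1]$. The first is within Wasserstein distance $d^{-c_0}$ of the law described above. Fix a cube $\mathsf Q$ of constant side on which both lower bounds hold, and a large complex ball $\mathsf B$ of fixed radius.

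Expansion in Legendre polynomials shows that every polynomial $P$ of degree at most $D$, with $D\ge1$, satisfies
$$\sup_{\mathsf B}(|P|+\|\nabla P\|)\le C_1^D\|P\|_{L^2(\mathsf Q)}.$$
Take $D=\lceil\eta\log d\rceil$, with $\eta$ so small that $C_1^{2D}\le d^{\min(\delta,c_0/2)}$. Let $P$ be the Taylor polynomial of $g$ of degree $D$. Cauchy's estimates on a sufficiently large ball of fixed radius give $|g-P|+\|\nabla(g-P)\|\le d^{-3}$ on $\mathsf B$.

Let $\chi(a/\varrho)\in[0,1]$ be a compactly supported Lipschitz cutoff equal to one on $\mathsf Q$. Then
$$\|\sqrt\chi P\|_*^2\ge\big(c-Cd^{-c_0}C_1^{2D}\big)\|P\|_{L^2(\mathsf Q)}^2\ge\tfrac c2\|P\|_{L^2(\mathsf Q)}^2.$$
Consequently, $|g|+\|\nabla_xg\|\le Cd^\delta(\|g\|_*+d^{-3})$ on $\mathsf B$.

A point of $\Omega_t$ has the form $(a_0,\sigma^2)+\lambda e$, with $\|a_0\|\le M\rho$, $\|e\|=1$ and $|\lambda|\le2\varepsilon d^\delta$. Expand $g$ and $\varrho\nabla_ag$ in powers of $\lambda$. Estimate the first $J_0=4(k+4)$ coefficients on the disc $|\lambda|\le\varepsilon$, where the bound just proved applies. This loses a factor $Cd^{J_0\delta}$. Estimate the others on the unit disc. They contribute at most $Cd^{k+1}(\varepsilon d^\delta)^{J_0}\le Cd^{-3}$. Take $J=J_0+2$. $\square$

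### D.3 Proof of Proposition 3

Let $\theta_0=\min(\theta-k,k+1-\theta)$ and $c_1=\theta_0/(4k+4)$.

*The case $\rho\le\varepsilon d^{c_1}$.* Define $p'$ as $p$, with the training law in place of $\nu$. By the normal equations, the coefficients of $p'$ and $p$ in $a/\varrho$ differ by $O(d^{-c_0})$.

Write $-Zv=\mathcal S(\varepsilon p'_v)+\mathsf r$, where $\|\mathsf r\|\le1$. The bulk of $U$ is independent of the latent variables. So $\mathsf r$ is orthogonal to every polynomial of degree at most $k$ in $a$ with coefficients depending on $b$. Taylor expansion in $a$ and Lemma 1 then give $\|\mathcal S^*\mathsf r\|_{\mathcal H}\le C\varrho^{k+1}/\varepsilon$. Also $\|\varepsilon p'_v\|_{\mathcal H}\le C\varepsilon^{1-k}$.

By (3),
$$F_v=(I-e^{-\tau\mathcal S^*\mathcal S})(\varepsilon p'_v)+\varphi(\mathcal S^*\mathcal S)\mathcal S^*\mathsf r.$$
The spectral theorem yields
$$\|\mathcal SF_v-p'_v(U)\|+\tau^{-1/2}\|F_v\|_{\mathcal H}\le2\tau^{-1/2}\|\varepsilon p'_v\|_{\mathcal H}+2\tau^{1/2}\|\mathcal S^*\mathsf r\|_{\mathcal H}\le Cd^{-\theta_0/4}.$$

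*The case $\rho\ge\varepsilon d^{c_1}$.* By (4), $\|F_v\|_*\le\varepsilon$. Lemma 5, with $M=R$, gives $|\partial_vF_v|\le2d^{J\delta-c_1}$ on $\Omega_t$. The probability that $U\notin\Omega_t$ is smaller than any power of $d$, and $\mathbb E|\partial_vF_v(U)|^2\le C\tau$. For small $\delta$, therefore, $|\mathbb E\partial_vF_v(U)|\le d^{-c_1/2}$.

Applying (4) again bounds both $\|\mathcal SF_v\|$ and $\tau^{-1/2}\|F_v\|_{\mathcal H}$ by $d^{-c_1/4}$. Finally, $p(a)=\sqrt{\mathsf v}\,s_{k,\mathsf v}(a/\rho)$ with $\mathsf v=(\sigma\varepsilon/\rho)^2$, so $\|p_v(U)\|_{L^2}\le Cd^{-c_1}$. $\square$

### D.4 The coupling in Theorem 3

Fix $M$ and a small $\delta>0$. Set $\Delta=\varepsilon d^\delta$ if $k\ge2$, and $\Delta=d^{(J+1)\delta}\tau^{-1/2}$ if $k=1$. In both cases $\varepsilon d^\delta\le\Delta\to0$. Let
$$\Omega'_t=\{\|a\|\le M\rho+\varepsilon d^\delta,\ |q-\sigma^2|\le\Delta\}.$$
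For some $c'>0$, uniformly on these sets,
$$|\psi|=o(\Delta),\qquad\|F_\parallel/\varepsilon-p\|\le d^{-c'}.\tag{15}$$
For $k\ge2$, this follows from Lemma 5, (13), Proposition 3 and $\tau\ge d^{1+\theta_0}$. For $k=1$, apply the same results at $q=\sigma^2$, and then move in $q$ using (14). The additional errors are $C\varepsilon\Delta$ and $C\Delta\|F_v\|_{\mathcal H}\le Cd^{(J+1)\delta-c}$.

Write $Y=(a,b)$, and stop the sampler when it first leaves $\Omega'_t$.

*The bulk.* Itô's formula gives
$$d(q-\sigma^2)=\Big[-2\big(2\sigma^{-2}-1\big)(q-\sigma^2)+4q\psi/\sigma-2r\varepsilon^2\Big]ds+2\sqrt2\,\varepsilon\langle b,dB_s\rangle.$$
The restoring rate is at least $2$, and the initial value is $O_{\mathbb P}(\varepsilon)$. The stopped martingale has supremum $O_{\mathbb P}(\varepsilon\sqrt T)$. By (15), $\sup|q-\sigma^2|=o_{\mathbb P}(\Delta)$ up to the stopping time. With probability tending to one, the constraint on $q$ does not stop the sampler.

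*The latent.* Use the clock $\ell=(\rho/\sigma\varepsilon)^2$, which runs from $\ell_T\to0$ to $\ell_{t_0}\asymp d$. The process $\hat X=\ell a/\rho$ satisfies
$$d\hat X=\frac{a+\sigma F_\parallel}{\rho}\,d\ell+dB_\ell=\Big[\mathsf m_{k,\ell}(\hat X)+\ell^{-1/2}\big(F_\parallel/\varepsilon-p\big)\Big]d\ell+dB_\ell.$$
After the stopping time, or after $\ell_{t_0}$, continue it according to (9). By (15), the squared perturbation of the drift has integral at most $Cd^{-2c'}\log d\to0$.

The initial law of $\hat X$ is $N(0,\ell_T\sigma_T^{-2}I_r)$. Both this law and that of $X_{\ell_T}$ are within $o(1)$ of $N(0,\ell_TI_r)$ in total variation, the latter because the drift in (9) is bounded near the origin. Girsanov's theorem and Pinsker's inequality now give a coupling in which the continued process equals $X$ on $[\ell_T,\infty)$ with probability tending to one.

In these variables, the constraint on $a$ reads $\|X_\ell\|\le M\ell+d^\delta\sqrt\ell/\sigma$. Work on the event $\{\sup_{\ell\ge1}\|X_\ell\|/\ell<M\}$. The constraint holds there for $\ell\ge1$. It holds for $\ell\in[\ell_T,1]$ outside an event of vanishing probability, because the drift is bounded along the path and $\sup_{\ell_T\le\ell\le1}\|B_\ell\|/\sqrt\ell=O_{\mathbb P}(\log d)$.

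On this event, then, the sampler reaches $t_0$ without being stopped, except with probability $o(1)$. It outputs $\hat\xi=X_{\ell_{t_0}}/\ell_{t_0}$, which converges to $\xi^{(k)}$. These events increase to $\mathcal E_k$ as $M\to\infty$, and a diagonal argument completes the proof. $\square$
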